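# An ETH-Tight Running Time for Compressing Voxel Data by Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

A voxelized vector field can be compressed by covering its $k$-dimensional grid with boxes on which an energy is constant up to an error bound. Zhang showed that minimizing the number of boxes is NP-hard and APX-hard. We determine how far this hardness goes for each fixed $k\ge2$.

An optimal cover of $n$ voxels can be found in time $2^{O(n^{1-1/k}\log n)}$. Under the Exponential Time Hypothesis (ETH) this exponent is optimal, including the logarithm. In the plane the logarithm is caused by lossiness, since lossless instances take time $2^{O(\sqrt n)}$. For $k\ge3$ it is needed even for lossless data with three values.

If the optimum has one box per $\rho$ voxels, a $(1+\delta)$-approximation takes time $2^{O((\rho/\delta)^{k-1}\log(\rho/\delta))}n$. Under Gap-ETH the exponent must be $\Omega((\rho/\delta)^{k-1}\log(1/\delta))$, which matches when $\rho$ is polynomially bounded in $1/\delta$. A PTAS exists for $\rho=O((\log n/\log\log n)^{1/(k-1)})$. Under Gap-ETH none exists if the bound on $\rho$ grows faster than $(\log n)^{1/(k-1)}$.

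## 1 Introduction

Shannon's rate-distortion theory [Sha59] asks for the shortest code that reproduces data within a given error. Zhang [Zha25] posed a finite version of this question for voxel data. The codeword lists boxes that cover the grid, with one summary value for each box. Zhang's results are that decompression takes polynomial time, while compression is NP-hard and APX-hard. The lossless planar case is essentially the covering of a rectilinear polygon by rectangles, whose hardness was studied in [CR94, BD97].

These results leave open how much time compression takes, and which data is hard to approximate. We answer the first question under ETH. For the second, the deciding quantity is the compression ratio.

Many geometric problems in $k$ dimensions have ETH-tight running time $2^{\Theta(n^{1-1/k})}$, by the framework of de Berg et al. [BBK+20]. Their lower bounds send one bit along each unit-thickness wire. Lower bounds for approximation schemes based on shifting [HM85] were given by Marx [Mar07], and recently under Gap-ETH by Cáceres, Kisfaludi-Bak and Odak [CKO26].

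Box compression is harder than this pattern suggests. We show that boxes can carry $\Omega(\log n)$ bits through each voxel of a cross-section. The problem is therefore slightly superexponential in the size of the cross-section, in the sense of [LMS18].

### 1.1 The Box Covering Problem and its Parameters

A field $X$ assigns a vector $X_v\in\mathbb Q^D$ to each voxel $v$ of a grid $[n_1]\times\dots\times[n_k]$ with $n$ voxels. An energy function $f$ gives the **energy** $E(v)=f(X_v)$. A box is **feasible** if its energies differ by at most $2\varepsilon$, so that one summary is within $\varepsilon$ of all of them.

In [Zha25] a codeword consists of a header and a fixed number of bits per box, and approximation is measured by the number of boxes. We use the same measure.

> **Problem 1 (Box Compression).**
> **Input:** The energies $E$ and the error bound $\varepsilon$.
> **Output:** A cover of the grid by the minimum number $\mathrm{OPT}$ of feasible boxes. Boxes may overlap.

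The **compression ratio**, counted in voxels per box, is $\rho=n/\mathrm{OPT}$. The **precision** $q$ is the largest number of distinct energies in a closed interval of length $2\varepsilon$. An instance is **lossless** if $q=1$.

**Remark.** Zhang asks for an error strictly below $\varepsilon$, for $\varepsilon<1$, and for an injective field. Our hard instances have integer energies, so a small increase of $\varepsilon$ and a rescaling meet the first two conditions. Taking $X_v=(E(v),\text{index of }v)$ and $f(a,b)=a$ meets the third. Thus our lower bounds hold in that formulation for every $D\ge2$.

### 1.2 Preliminaries

The dimension $k\ge2$ is fixed, and constants may depend on it. Logarithms have base 2. Algorithms are deterministic. In upper bounds, an arithmetic operation on energies counts as one step.

A formula is **sparse** if it is a 3-CNF in which every variable occurs at most $c_0$ times, for a suitable constant $c_0$. We use two hypotheses about sparse formulas with $N$ clauses.

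- **ETH** [IPZ01]. For some $\eta>0$, satisfiability cannot be decided in time $O(2^{\eta N})$.
- **Gap-ETH** [Din16, MR17]. For some $\eta>0$, this time does not suffice to distinguish satisfiable formulas from those in which every assignment violates at least $\eta N$ clauses.

The restriction to sparse formulas is standard [IPZ01, PY91].

Repeating a slice of an instance does not change $\mathrm{OPT}$, since covers pass in both directions by images and preimages. We use this to enlarge grids.

## 2 Outline of Main Results

We begin with the algorithms.

**Theorem 1.** *Box Compression can be solved exactly in time $2^{O(n^{1-1/k}\log n)}$. For $0<\delta\le1/2$, a $(1+\delta)$-approximation can be found in time*
$$2^{O((\rho/\delta)^{k-1}\log(\rho/\delta))}\,n .$$
*For $k=2$ the two running times are also bounded by $(q+1)^{O(\sqrt n)}$ and $(q+1)^{O(\rho/\delta)}n$.*

Call an integer function $Q(s)$ **regular** if it is nondecreasing, is computable in time polynomial in $s$, and satisfies $Q(s+1)\le2Q(s)$.

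**Theorem 2.** *For each $k\ge2$ there are constants $\gamma>0$ and $Q_0$ with the following property. Let $Q$ be regular, with $Q_0\le Q(s)\le s$ for large $s$. On instances on $[s]^k$ of precision at most $Q(s)$, time $2^{\gamma s^{k-1}\log Q(s)}$ does not suffice*

1. *to compute $\mathrm{OPT}$, assuming ETH;*
2. *to find a $(1+\delta)$-approximation for $\delta=1/Q(s)$, even when $\rho\le\delta s/\gamma$, assuming Gap-ETH.*

With $Q(s)=s$, part 1 matches the exact algorithm. In the plane it gives the optimal exponent $\Theta(\sqrt n\log q)$ throughout $Q_0\le q\le\sqrt n$.

In part 2 we have $\rho/\delta=O(s)$, so the exponent must be $\Omega((\rho/\delta)^{k-1}\log(1/\delta))$. This matches Theorem 1 when $\rho\le\delta^{-O(1)}$. For larger $\rho$ we do not close the gap between $\log(1/\delta)$ and $\log(\rho/\delta)$.

**Corollary 1.** *Restrict Box Compression to instances with $\rho\le R(n)$.*

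1. *There is a PTAS if $R(n)=O((\log n/\log\log n)^{1/(k-1)})$. For $k=2$ and bounded precision, $R(n)=O(\log n)$ suffices.*
2. *Assuming Gap-ETH, there is no PTAS if $R(n)/(\log n)^{1/(k-1)}\to\infty$, even at precision at most $Q_0$.*

From three dimensions on, low precision no longer removes the logarithm.

**Theorem 3.** *For each $k\ge3$ there is $\gamma>0$ with the following property. On lossless instances on $[s]^k$ with three energy values and $\rho\le2$, time $2^{\gamma s^{k-1}\log s}$ does not suffice to compute $\mathrm{OPT}$, assuming ETH. Nor does it suffice to find a $(1+\gamma/s)$-approximation, assuming Gap-ETH.*

Theorem 1 is proved in Section 3. The lower bounds follow this chain of reductions:

$$\text{sparse formula}\xrightarrow{\ \S4.1\ }\text{network}\xrightarrow{\ \S4.2\ }\text{target cover}\longrightarrow\begin{cases}\text{lossy instance, }k\ge2&(\S5)\\ \text{lossless instance, }k\ge3&(\S6).\end{cases}$$

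## 3 Compressing is Easy when the Compression Ratio is Small

### 3.1 A Sweep Algorithm

We sweep along axis 1. Write a voxel as $(x,y)$, where $y$ lies in the cross-section $Y=[n_2]\times\dots\times[n_k]$, and let $m=|Y|$.

A **window** is an interval $W=[a,a+2\varepsilon]$ whose left end is an energy. Let $r_W(x,y)$ be the largest $x'\ge x-1$ such that the energies of $(x,y),\dots,(x',y)$ all lie in $W$.

> **Algorithm 1 (Sweep).** A state is a pair $(x,H)$ with $H:Y\to\{x-1,\dots,n_1\}$. It records that line $y$ is covered up to position $H(y)$. There are two moves.
>
> 1. **Add** (cost 1). Choose a box $J\subseteq Y$ and a window $W$. Put $e=\min_{y\in J}r_W(x,y)$, and replace $H$ by $\max(H,e)$ on $J$.
> 2. **Advance** (cost 0). If $H\ge x$ everywhere, increase $x$.
>
> Explore the states reachable from $(1,0)$, and return a cheapest path to $x=n_1+1$.

**Lemma 1.** *Algorithm 1 finds an optimal cover. For each $x$ it reaches at most $(n_1+1)^m$ states. If $k=2$, it reaches at most $(48q^2)^m$ states for each $x$.*

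*Proof.* **Correctness:** A path gives a cover by the feasible boxes $[x,e]\times J$. Conversely, given a cover, add each box when the sweep reaches its first slice, using the window that starts at its least energy.

**Complexity:** The first bound counts all functions $H$. Now let $k=2$, and fix a path to $(x,H)$. Call an Add move on this path *live* if its endpoint satisfies $e\ge x$. For a live move we still have $e=\min_{y\in J}r_W(x,y)$ at the current $x$.

Let $H_W(y)$ be the largest endpoint of a live move with window $W$ and $y\in J$, or $x-1$ if there is none. Then $H=\max_WH_W$ and $H_W(y)\le r_W(x,y)$.

For each $y$ with $H(y)\ge x$, choose a move $(J,W)$ attaining $H(y)$. Choose also a row $y^*\in J$ with $r_W(x,y^*)=H(y)$. Mark the pairs $(y,W)$ and $(y^*,W)$.

For fixed $W$, call two marked rows equivalent if $H_W$ has the same value on them and is no smaller between them. This is a noncrossing partition: if $y_1<y_2<y_3<y_4$ with $y_1\sim y_3$ and $y_2\sim y_4$, then all four rows are equivalent.

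Each $y$ is equivalent to its $y^*$. Hence the value of $H_W$ on a class is the minimum of $r_W(x,\cdot)$ over that class. The marked pairs and these partitions therefore determine $H$.

Every marked pair has $E(x,y)\in W$, so at most $2m$ pairs are marked among at most $qm$ candidates. There are at most $q^{2m}(1+1/q)^{qm}\le(3q^2)^m$ such sets. An ordered set of size $j$ has at most $4^j$ noncrossing partitions, which contributes a further factor of $16^m$. ∎

### 3.2 An Approximation Scheme

A long box may be cut many times by a grid of blocks. We therefore replace the cut boxes instead of keeping all their parts.

**Lemma 2.** *Cut the grid after every $L$-th slice along every axis. The sum $U_L$ of the optima of the resulting blocks satisfies $\mathrm{OPT}\le U_L\le\mathrm{OPT}+2kn/L$.*

*Proof.* The first inequality is immediate. For the second, take an optimal cover and keep the boxes that lie within one block.

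Consider an axis-parallel line, a cut across it, and one side of that cut. Among the boxes of the cover that cross the cut on this line, take one reaching farthest on that side. Keep its intersection with the line and the adjacent block. This adds at most $2n/L$ feasible boxes per axis.

If a voxel lies in a discarded box, that box crosses a face of the voxel's block. The piece kept for this face, on the line through the voxel, covers the voxel. ∎

*Proof of Theorem 1.* For the exact algorithm, sweep along the longest axis. Then $m\le n^{1-1/k}$, and Lemma 1 applies.

For the scheme, compute $U_L$ by Algorithm 1 for $L=1,2,4,\dots$, and stop when $2kn/L\le\delta U_L/(1+\delta)$. Lemma 2 then gives $U_L\le(1+\delta)\mathrm{OPT}$. Since $U_L\ge n/\rho$, we stop at some $L\le8k\rho/\delta$. Each block takes time $2^{O(L^{k-1}\log(L+1))}$, and also $(q+1)^{O(L)}$ when $k=2$. ∎

## 4 A Formula can be Routed in Words

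Sending one bit through each voxel of a cross-section of $[s]^k$ accommodates about $s^{k-1}$ clauses. To gain a factor $b$, we send words of $\Theta(b)$ bits over long distances and unpack them only inside small hubs.

### 4.1 From a Formula to a Network

Put $d=k(2k-3)$, so that $d+1=(k-1)(2k-1)$. The **hubs** are the strings in $[\Delta]^d$. Two hubs are **adjacent** if they differ in exactly one digit.

**Definition 1.** A **network** consists of:

- **cells**, each located at a hub and having a finite set of states;
- **conflicts**, which are pairs of states of different cells at the same hub;
- **links**, each joining two cells at adjacent hubs that have the same state set $\{0,\dots,A\}$.

A **solution with $u$ faults** deletes at most $u$ cells and chooses a state for every other cell. It must choose no conflicting pair, and surviving linked cells must have equal states.

**Lemma 3.** *Let $\Delta\ge2$ and $h,b\ge1$ be integers, and put $B=12c_0b$. From a sparse formula with at most $bh\Delta^{d+1}$ clauses we can build, in time polynomial in $\Delta$, $h$ and $2^b$, a network with these properties.*

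1. *Adjacent hubs have $2h$ links between them, all with $A=2^B-1$.*
2. *Each hub has $O(bh\Delta)$ cells, with at most $2^B$ states each, and $O(bh\Delta4^B)$ conflicts.*
3. *If the formula is satisfiable, there is a solution without faults.*
4. *A solution with $u$ faults gives an assignment violating at most $Bu$ clauses.*

*Proof.* Distribute the clauses and variables evenly among the hubs. Each occurrence of a variable is a request to send one bit from the variable's hub to the clause's hub. A hub sends at most $M=3c_0bh\Delta$ requests and receives at most $M$. By König's edge-colouring theorem, the requests split into $M$ partial permutations of the hubs.

Every permutation of $[\Delta]^d$ is a product of $2d-1$ permutations that change only digit $1,2,\dots,d,\dots,2,1$, respectively. This is the Clos–Beneš decomposition [Ben65], which is computed by repeated use of König's theorem. Route the requests through these stages.

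In one stage, the requests move within groups of $\Delta$ mutually adjacent hubs, and each hub sends and receives at most $M$ of them. Colour them with $M$ colours so that requests with a common sender or a common receiver have different colours. Send colour $\chi$ through hub number $\chi\bmod\Delta$ of its group. An ordered pair of hubs is used at most $2M/\Delta$ times in a stage, and so at most $4M/\Delta=Bh$ times overall.

Give each ordered pair of adjacent hubs $h$ links, whose cells hold $B$-bit words. Assign a separate bit to each use of the pair. Give each variable a cell with two states. Give each clause a cell whose states are its satisfying assignments. At each hub on a route, use conflicts to equate the incoming bit with the outgoing bit. The variable and clause cells serve as the two ends of the route.

Properties 1–3 follow. For property 4, read the assignment from the variable cells, setting deleted variables arbitrarily. A clause is satisfied unless one of its routes contains a deleted cell. Each cell lies on at most $B$ routes. ∎

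### 4.2 From a Network to a Target Cover

We now define a set cover instance. Its elements are **targets** and its sets are **pieces**. The bars and connections below form the usual vertex cover encoding of a constraint system, with subdivided edges.

- Each state of each cell has a **bar**. The targets on a bar form a piece.
- Each link $\{P,P'\}$ has two **wires**, directed $P\to P'$ and $P'\to P$. A wire has the targets
$$\mathrm{lo}_1,\dots,\mathrm{lo}_A,\ \text{anchor},\ \mathrm{hi}_1,\dots,\mathrm{hi}_A .$$
For each $0\le t\le A$ it has a piece called **setting $t$**. This consists of the anchor, the $\mathrm{lo}_a$ with $a>t$, and the $\mathrm{hi}_a$ with $a\le t$.
- A **connection** is a sequence of $2j+1$ targets, where $j\ge1$ may depend on the connection. Any two consecutive targets form a piece. Different connections share no targets.

Connect the bars of any two states that conflict or belong to the same cell. For a wire $P\to P'$, connect the bar of state $a<A$ of $P$ to $\mathrm{lo}_{a+1}$. Connect the bar of state $a>0$ of $P'$ to $\mathrm{hi}_a$. Whenever a connection ends at a bar, its end is a new target on that bar. Put

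$$K_0=\sum_{\text{cells}}(\text{number of states}-1)+\text{number of wires}+\sum_{\text{connections}}j .$$

**Lemma 4.** *Every cover of the targets uses at least $K_0$ pieces. A solution without faults gives a cover with $K_0$ pieces. A cover with $K_0+u$ pieces gives a solution with $u$ faults.*

*Proof.* $(\Rightarrow)$ Take the bars of all unchosen states. On each wire, take the setting equal to the common state of its cells. At least one end of every connection is now covered, and $j$ pairs cover the rest.

$(\Leftarrow)$ A connection needs $j$ pairs for its inner targets. If neither end is covered by a bar or a wire, it needs $j+1$ pairs. In that case replace its pairs by $j$ pairs and the bar at one end.

Now every connection has an end covered by a bar or a wire. So every cell has at most one unused bar. Every wire has at least one piece, because of its anchor. This proves the bound $K_0$.

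Delete each cell with no unused bar, and one end cell of each wire with more than one piece. This deletes at most $u$ cells. Give each remaining cell the state of its unused bar. No conflicting pair is chosen.

Suppose surviving linked cells $P,P'$ have states $a<a'$. The single setting $t$ of the wire $P\to P'$ must cover both $\mathrm{lo}_{a+1}$ and $\mathrm{hi}_{a'}$. Then $a'\le t\le a$, a contradiction. ∎

**Placing the hubs.** Both constructions below split the $d$ digits into $k$ groups of $2k-3$. This places the hubs on a $k$-dimensional grid of side $\Delta^{2k-3}$, where each hub becomes a cube. Adjacent hubs lie in a common axis-parallel row of cubes. Each row contains $O(\Delta^{2k-2})$ adjacent pairs.

## 5 Lossy Compression Needs the Logarithm

In this section a wire is a single line, and its setting is the summary of the box covering it.

### 5.1 The Background can be Covered at a Known Cost

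Every voxel must be covered, including those between the wires. As in [CR94], we cover this background by forced boxes. To allow a large compression ratio, crossings of wires must cost nothing.

Fix an integer $T\ge2$. A **map** is a grid $[m]^k$ of nodes. Each node is **plain**, is a **wall**, or carries a nonzero integer **label** in $(-T,T)$. A labelled node is either a target or a **filter**. A **segment** is an axis-parallel run of nodes that contains no wall and whose labels differ by at most $T$.

**Lemma 5.** *From a map with $p$ non-plain nodes we can build an instance on $[5m]^k$ with $2\varepsilon=T$, and a number $F=O(m^{k-1}+p)$, such that*
$$\mathrm{OPT}=F+(\text{least number of segments covering the targets}).$$
*The energies are the labels and at most nine other integers.*

*Proof.* Replace each node by a block of voxels with offsets $r\in\{-2,\dots,2\}^k$. A **rock** is a voxel of energy $3T$ or $5T$, according to the parity of its coordinate sum. Axis indices are taken modulo $k$.

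- A wall block consists of rocks.
- A maximal run of plain blocks along axis 1 is a **tube**. If its nodes have coordinates $(\cdot,z_2,\dots,z_k)$, its energy is $\sigma=(-1)^{z_2+\dots+z_k}$. The exception is one voxel of offset $(2,\dots,2)$, the **pin** of the tube, which has energy $\sigma(T+1)$.
- A block with label $a$ has energy $a$ at its centre. For each axis $i$ and each sign it has a **plot** $\pm\{e_i,\ 2e_i,\ e_i+e_{i+1},\ 2e_i+e_{i+1}\}$. The last listed voxel is a pin, and the other three have energy $0$. These pins have energy $-\operatorname{sgn}(a)T$ at a target and $\operatorname{sgn}(a)T$ at a filter. The rest of the block consists of rocks.

Let $F$ count the rocks and pins. There are at most $m^{k-1}+p$ tubes, so $F=O(m^{k-1}+p)$.

**Upper bound:** The single rocks, the tubes and the plots are $F$ feasible boxes. At a filter, extend one plot along its axis to include the centre, which keeps it feasible. Only the centres of targets remain uncovered.

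The line joining the end centres of a segment contains its labels and otherwise only values in $\{-1,0,1\}$. It is therefore a feasible box.

**Lower bound:** We show that a feasible box containing a rock or a pin contains no other rock or pin, and no target centre.

A rock differs from every neighbour by more than $T$, so its box is a singleton.

Starting at the pin of a tube and moving along any axis, the first voxel outside the tube has all offsets $\pm2$. It is a rock or lies in a tube of the opposite sign. So a feasible box containing this pin stays in the tube.

Now consider the pin $2e_i+e_{i+1}$ of a labelled block. The negative pins are symmetric. On the face $r_i=2$, only this pin and $2e_i$ are not rocks. A feasible box containing the pin therefore lies in the two lines of direction $i$ through these voxels.

The pin's line meets a rock on the face $r_i=-2$ of every non-plain block. So the box enters no other non-plain block and contains no other pin. If the centre of its own block is a target, that centre differs from the pin by more than $T$.

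Thus $F$ boxes of any cover contain no target centre. Consider a feasible box that contains a target centre and leaves its block. It crosses a face while avoiding that face's pin, so it is a line. The nodes whose centres it contains form a segment. ∎

### 5.2 Drawing the Target Cover

**Lemma 6.** *Take $h=1$ in Lemma 3 and suppose $b4^B\le\Delta$. The target cover can be drawn as a map of side $O(\Delta^{2k-1})$, with $O(b4^B\Delta^{d+1})$ non-plain nodes and $O(2^B)$ labels. Every piece lies on a segment, and the targets on any segment lie in one piece.*

*Proof.* **Bars and wires:** Make each hub a cube of side $C_1\Delta^2$, where $C_1$ is a large multiple of 8. A row of hubs has $O(\Delta^{2k-2})$ wires. So each wire can have its own line along the row, with all $k-1$ fixed coordinates divisible by 8.

A **fresh** coordinate in a hub is a value congruent to 4 modulo 8 that has not yet been used on that axis in that hub. We will need $O(b4^B\Delta)=O(\Delta^2)$ of them per hub, so enough are available.

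Give each bar a line of direction 1 with fresh fixed coordinates. Give every target on a bar or wire a fresh coordinate along its line. The targets of a wire $P\to P'$ appear in their listed order. The $\mathrm{hi}_a$ lie in the hub of $P'$, and the others lie in the hub of $P$.

**Connections:** To connect two targets in a hub, choose a point $z$ with $k$ fresh coordinates. From each end, walk to $z$ by changing one coordinate at a time, and change the coordinate along that end's own line last.

The connection *owns* the coordinates of $z$ and the coordinates of its ends along their lines. Every inner point of the walk has at least two owned coordinates. While two nonconsecutive points lie on a common axis-parallel line, remove the points between them. The remaining points are the targets of the connection.

An inner point is aligned with no target of its hub except its two neighbours in the connection. It lies on no wire's line, since it has two fresh coordinates. Two targets in one hub on different bars or wires are never aligned, because their coordinates along their lines are fresh. In particular, every connection keeps an inner point.

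A **stretch** is the part of a line between consecutive points of a connection, or between the extreme targets of a bar or wire. By the preceding paragraph, each target lies only on its own stretches, and these have different directions. All coordinates chosen so far are divisible by 4.

**Labels:** Put $T=2A+4$. Give $\mathrm{lo}_a$ the label $a-1-T/2$ and $\mathrm{hi}_a$ the label $a+T/2$. All other targets have label 1.

Setting $t$ consists of consecutive targets with labels in $[t-T/2,\,t+T/2]$. The labels of $\mathrm{hi}_a$ and $\mathrm{lo}_{a'}$ differ by at most $T$ exactly when $a<a'$. So the targets on any segment along a wire lie in one setting.

**Parity:** Suppose a connection has an even number of targets. Take its first stretch from a bar, both ends of which have label 1. On the next three nodes from the bar, place a filter labelled $T/2+1$, a target labelled 1, and a filter labelled $-T/2-1$. These nodes lie on no other stretch. The new target shares a segment with either end of the stretch, but the two ends no longer share one.

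**Walls:** Every node that is adjacent to a target and lies on no stretch becomes a wall. All remaining nodes are plain. A segment through a target now stays within one of that target's stretches. Different stretches may cross at plain nodes, which has no effect. ∎

**Proposition 1.** *For each $k\ge2$ there is a constant $C\ge1$ with the following property. Let $b\ge1$ and $s\ge2^{Cb}$ be integers. In time polynomial in $s$, a sparse formula with at most $bs^{k-1}/C$ clauses can be turned into an instance on $[s]^k$ with at most $2^{Cb}$ energies, and a number $K\le2^{Cb}s^{k-1}$, such that:*

- *if the formula is satisfiable, then $\mathrm{OPT}=K$;*
- *if every assignment violates at least $v$ clauses, then $\mathrm{OPT}\ge K+v/(Cb)$.*

*Proof.* Choose the largest $\Delta$ for which the instance given by Lemmas 5 and 6 fits in $[s]^k$. Then $\Delta^{2k-1}=\Theta(s)$ and $\Delta^{d+1}=\Theta(s^{k-1})$. For large $C$ the hypotheses of Lemmas 3 and 6 hold. Repeat slices to reach side $s$, put $K=F+K_0$, and apply Lemmas 3–6. ∎

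### 5.3 The Running Time Lower Bounds

*Proof of Theorem 2.* For a side length $s$, put $Q=Q(s)$, $b=\lfloor\log Q/(2C)\rfloor$ and $s'=\lfloor s/2\rfloor$. For large $Q_0$ we have $b\ge1$ and $2^{Cb}\le\sqrt Q\le s'$.

Given a sparse formula with $N$ clauses, where $N$ is large, take the least $s$ with $N\le b(s')^{k-1}/C$. By regularity, $b$ grows by at most one when $s$ does. Hence $N=\Theta(s^{k-1}\log Q)$, with constants independent of $Q$. Apply Proposition 1 with side $s'$.

**Exact compression:** Repeat slices to reach side $s$. The formula is satisfiable exactly when $\mathrm{OPT}=K$. The supposed algorithm decides this in time $2^{O(\gamma N)}$, contradicting ETH for small $\gamma$.

**Approximate compression:** In the two cases of Gap-ETH, either $\mathrm{OPT}=K$ or $\mathrm{OPT}\ge K+4\theta s^{k-1}$. Here $\theta\in(0,1/4]$ is a constant independent of $Q$.

Put $\tau=\lceil\theta Q\rceil\le s/2$. Repeat slices to obtain the grid $[s-\tau]\times[s]^{k-1}$. Append $\tau$ slices filled with a checkerboard of two new energies, far from each other and from all old ones. Each appended voxel needs its own box, so $K$ becomes
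$$K'=K+\tau s^{k-1}\le(\sqrt Q+\theta Q+1)s^{k-1}\le2\theta Qs^{k-1}$$
for large $Q_0$.

The gap is at least $2\delta K'$, so a $(1+\delta)$-approximation distinguishes the two cases. Moreover $\rho\le s/\tau\le\delta s/\theta$. For small $\gamma$ this contradicts Gap-ETH. ∎

*Proof of Corollary 1.* Part 1 follows from Theorem 1, since the exponent is $O(\log n)$ for fixed $\delta$.

For part 2, use the instances just built with $Q(s)=Q_0$. They have a constant relative gap, and $\rho=O(N^{1/(k-1)})$. Fix $\beta>0$ and tile a cube of $n=\Theta(2^{\beta N})$ voxels with copies of the instance. Add a large constant to the energies of alternate copies, in a checkerboard pattern.

No feasible box meets two copies, so the relative gap, the precision and $\rho$ are unchanged. For large $N$ we have $\rho\le R(n)$. A PTAS would distinguish the two cases in time $2^{O(\beta N)}$. Since $\beta$ is arbitrary, this contradicts Gap-ETH. ∎

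## 6 Lossless Compression Needs the Logarithm when $k\ge3$

In a lossless instance a box has no choice of summary, so information must be carried by its shape. We build a cable of cross-section $O(g^2)$ that carries $g$ permutations, and hence $\Theta(g^2\log g)$ bits. Its nested antidiagonals are borrowed from the lower bound for two-dimensional range minimum queries [DLW14].

### 6.1 Wires that Carry a Permutation

A **layer of size $\ell$** consists of $\ell$ wires with $A=\ell-1$, and $\ell$ further targets, the **sources** $0,\dots,\ell-1$. Its pieces are:

- all targets of one wire;
- setting $t$ of one wire, together with source $t$.

A wire may be **idle**, in which case its only target is its anchor. A **cable** has one layer of each size $1,\dots,g$, all directed from one hub to another.

Put $g=2^{B+1}$ and take $h=g^{k-1}$ in Lemma 3. The wires of a layer will need distinct settings, so we encode each word as a difference.

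Split the links between two adjacent hubs into groups of $g/8$. Assign the sizes $\ell\in(g/2,g]$ to the groups in rotation. For a link $\{P,P'\}$ in a group assigned $\ell$, make these changes.

1. Replace each state $a$ of $P$ by all pairs $(t,t')\in\mathbb Z_\ell^2$ with $t'-t=a+1$. The pairs inherit the conflicts of $a$.
2. Add two cells at the hub of $P$, forced by conflicts to copy $t$ and $t'$.
3. Do the same at $P'$, and replace the old link by two links between corresponding copies.

A group now has at most $\ell/2$ wires in each direction. Complete these to two layers with idle wires. After adding idle layers of the smaller sizes, each pair of adjacent hubs has $O(g^{k-3})$ cables. Define bars, connections and $K_0$ as before, counting idle wires too.

**Lemma 7.** *Every cover of this system has at least $K_0$ pieces. If the formula is satisfiable, there is a cover with $K_0$ pieces that matches the wires of each layer with its sources. A cover with $K_0+u$ pieces gives an assignment violating at most $2Bu$ clauses.*

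*Proof.* $(\Rightarrow)$ Take a solution of the original network without faults. In each group, choose the pairs $(t,t+a+1)$ one at a time. The two entries differ, because $1\le a+1<\ell$. Each earlier pair excludes at most four values of $t$, and there are fewer than $\ell/4$ pairs. So all entries can be made distinct. Match the idle wires with the remaining sources, and continue as in Lemma 4.

$(\Leftarrow)$ Treat bars and connections as in Lemma 4. A layer needs $\ell$ pieces for its sources. Suppose it uses $\ell+u'$.

Each wire receives a piece because of its anchor, so at most $u'$ wires receive more than one. At most $u'$ pieces contain no source. Thus all but $2u'$ wires are covered by a single setting.

The proof of Lemma 4 now gives a solution with $2u$ faults. Charge each deleted copy to its original cell. This gives a solution of the original network with $2u$ faults, and Lemma 3 applies. ∎

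### 6.2 Constructing the Solid

We construct a set $\Omega$ of **open** voxels, which have energy 0. The other voxels are **closed** and have energies 1 and 2 in a checkerboard pattern. With $\varepsilon=1/4$, the feasible boxes are the closed singletons and the boxes inside $\Omega$.

**Hubs.** Give each hub side $C_2g\Delta^2$, for a large constant $C_2$. Divide this side into $k+1$ equal intervals $Z_1<\dots<Z_k<Z_0$. A cable along axis $i$ has all its other coordinates in $Z_i$. Fresh coordinates now come from $Z_0$ and are 8 apart. All chosen coordinates stay at least 4 from the ends of their intervals.

For a cable along axis $i$, write $x,z,y$ for coordinates $i,i+1,i+2$, with $y$ and $z$ measured from the cable's own origin. Its other $k-3$ coordinates are constant. Place the origins on a grid with spacing $2g+16$ in $y$ and $z$, and spacing 8 in the other transverse coordinates.

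This accommodates the $O(\Delta^{2k-2}g^{k-3})$ cables of a row. A hub will need $\Delta g^{O(1)}$ fresh coordinates. These are available once $\Delta$ exceeds a fixed power of $g$.

**Cables.** A **column** is an interval in direction $x$. Layer $\ell$ has

- $\ell$ wire columns, at the positions $y,z\le0$ with $y+z=1-\ell$;
- $\ell$ source columns, at the positions $y,z\ge1$ with $y+z=\ell+1$.

Wires that are not idle get positions with $z<0$.

Along the cable come the **entry zones** of layers $1,\dots,g$ in the first hub, and then the **exit zones** of layers $g,\dots,1$ in the second. Zones are intervals of $x$, at least 4 apart. Each begins and ends with a slice containing no target.

The entry zone of a layer contains, in order, all its targets $\mathrm{lo}_1$, all its targets $\mathrm{lo}_2$, and so on, followed by its anchors and sources. The exit zone contains all its targets $\mathrm{hi}_1$, then all its targets $\mathrm{hi}_2$, and so on. Each target lies on its own wire or source column and has a fresh $x$-coordinate.

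A wire column runs from the start of its entry zone to the end of its exit zone. Source column $t$ has the same extent, shortened just enough to avoid the slices of all $\mathrm{lo}_a$ with $a\le t$ and all $\mathrm{hi}_a$ with $a>t$. Thus, in a zone of layer $\ell$, all columns of smaller layers are present and no column of a larger layer is present.

Add two **wings**, with $(y,z)$-cross-sections $[1,g]\times[1-g,0]$ and $[1-g,0]\times[1,g]$. They extend two slices beyond the extreme zones.

Finally, consider each non-target voxel $(x,y,z)$ of a wire column in a zone of its own layer. Add one open voxel for it, called a **hair**. The hair is $(x,g+1,z)$ if $x+y$ is even, and $(x,y,g+1)$ otherwise. No two hairs are adjacent. The line from a hair to its voxel is open.

**Bars and connections.** Place bars and their targets using fresh coordinates, as in Lemma 6. Orient each connection so that it ends on a bar, and let $i$ be the axis of the bar or cable where it starts.

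If it starts on a cable, its first step is a **lead** in direction $-y$ to $y=-g-4$. It then steps cyclically along the axes $i+1,i+2,\dots$, moving each time to a fresh coordinate. After at least $3k$ such steps, when the next axis is 1, it takes $k$ final steps to the coordinates of its end target.

If the number of steps is odd, insert one extra fresh step along axis 1. Put it between fresh steps along axes 2 and 3, after the first $k$ cyclic steps. All bends are targets, so every connection has an odd number of targets.

Open all voxels on bars and steps. A **tunnel** is the run of voxels strictly between consecutive targets of a bar or connection.

For each tunnel, choose a perpendicular unit vector along which no tunnel leaves either end target. At most three of the $2(k-1)\ge4$ choices are excluded. Open the translate of the tunnel by this vector, and call it a **fin**. For a lead, choose direction $-z$. This is allowed because the next step goes up into $Z_0$.

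**Lemma 8.** *Bars, steps and cables are pairwise at distance at least 4, unless they meet at a target as prescribed.*

*Proof.* **One connection:** No coordinate returns to an earlier value, and distinct values differ by at least 4. Consecutive steps use different axes, and any four consecutive steps use at least three axes. So between two nonconsecutive steps there is a step along an axis used by neither. That coordinate separates them.

**Different connections:** A step other than a lead, the first $k-1$ cyclic steps, or the last $k-1$ steps has all its fixed coordinates owned by its connection.

Each of the excepted steps has a *type*: the bar at that end of the connection, or the axis $i$ of the cable there. Each of its fixed coordinates is owned by the connection, belongs to that bar, or lies in that $Z_i$. Its coordinate along the bar or cable is fixed and owned.

Since $k\ge3$, any two steps have a common fixed coordinate. It separates them unless they have the same type. In that case the owned coordinate along the bar or cable separates them.

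**Bars and cables:** The same comparison separates a bar or cable from steps not of its type. Among steps of its type, a lead stays in the space reserved for its own cable. The step after a lead has $y=-g-4$, away from all parallel cables. Every other such step, except one ending on the bar itself, has an owned fixed coordinate transverse to the bar or cable.

Bars are separated from each other and from cables by their fresh coordinates. Parallel cables are separated by their spacing. Cables along different axes are separated along a third axis. ∎

### 6.3 Covering the Solid

Choose the following **witnesses**: every hair, one voxel in the last slice of each wing, and the second voxel of each fin. For a lead, count from the cable. Let $F$ be the number of witnesses plus the number of closed voxels.

**Lemma 9.**

1. *A box in $\Omega$ containing a witness contains no other witness and no target.*
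2. *The targets in any box in $\Omega$ lie in one piece.*
3. *If the formula is satisfiable, then $\mathrm{OPT}=F+K_0$.*

*Proof.* **Witnesses:** In the last slice of a cable only the wings are open, and they meet only diagonally. So the box of a wing witness stays in that wing.

The only open neighbours of a fin witness lie on its fin or its tunnel. The voxel beyond the tunnel is closed, and the fin's line is closed at both ends. For a lead, these facts use $z<0$ and the absence of larger layers. So the box stays in the fin and its tunnel.

A hair has just one open neighbour, so its box is a line within one slice. This line meets no source column, and only one wire column of the current layer, at a non-target voxel. It contains no target and no second hair. This proves part 1.

**Targets outside cables:** The open neighbours of such a target lie along its tunnels. By the choice of fins, the diagonal voxel between two perpendicular tunnels is closed. A box containing the target is therefore a line. Its targets lie on one bar or are the ends of one step.

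**Targets on cables:** Suppose a box contains two targets of a cable, one of them in layer $\ell$. They lie in different slices. Hairs, leads and the fins of leads are one slice thick. So the cross-section of the box uses only the wings and layers of size at most $\ell$.

Two wire positions of layer $\ell$ span a rectangle containing a position outside these layers and wings. The same holds for two source positions. Hence the box meets at most one wire column and one source column of layer $\ell$.

Its $x$-range lies within a column of layer $\ell$, so it reaches no target of a smaller layer. If it meets source column $t$, it contains only targets of setting $t$ on the wire. This proves part 2.

**The satisfiable case:** Parts 1 and 2, with Lemma 7, give $\mathrm{OPT}\ge F+K_0$.

For the converse, take the closed singletons, the wings, each fin together with its tunnel, and the line from each hair to its voxel. These are $F$ boxes. Now take the cover of Lemma 7. Its bars and consecutive pairs lie on open lines.

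For a wire matched with source $t$, take the rectangle spanned by their two positions, over the $x$-range of source column $t$. Every other position in this rectangle belongs to a wing or a smaller layer, so the box lies in $\Omega$. It covers the source column, setting $t$, and the wire column between its two zones. All other non-target voxels of the wire column have hairs. Thus every voxel is covered. ∎

*Proof of Theorem 3.* Put $b=\lfloor c\log s\rfloor$ for a small constant $c>0$, and take the largest $\Delta$ for which $\Omega$ fits in $[\lfloor s/2\rfloor]^k$. Then $s=\Theta(g\Delta^{2k-1})$. For small $c$, the number $\Delta$ exceeds the required power of $g$.

Fill the rest of $[s]^k$ with closed voxels, so that $\rho\le2$. The construction accommodates
$$b\,g^{k-1}\Delta^{d+1}=\Theta(s^{k-1}\log s)$$
clauses. Given a formula with $N$ clauses, choose $s$ so that this number is at least $N$ and is $O(N)$.

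By Lemmas 7 and 9, a satisfiable formula gives $\mathrm{OPT}=F+K_0\le s^k$. If every assignment violates at least $v$ clauses, then $\mathrm{OPT}\ge F+K_0+v/(2B)$.

Taking $v=1$ gives the bound under ETH. Taking $v=\eta N$ gives an additive gap of $\Omega(s^{k-1})$, which a $(1+\gamma/s)$-approximation detects for small $\gamma$. This gives the bound under Gap-ETH. ∎
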